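\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\begin{center}
\textbf{\LARGE A short proof, with corrected constant, of the
condition number estimate for hierarchical SSOR}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We give a short proof of Kumar's $h^{-2}$ estimate for the condition
number of hierarchical SSOR (HSSOR), and we correct its constant. The
setting is the original one: the three-dimensional isotropic periodic
problem, restricted to the Fourier modes with no zero frequency. A
single Lipschitz inequality shows that the condition number is
$Ch^{-2}+O(1)$. For the eigenvalue formulas that Kumar analyzes,
$C=450/(7921\pi^2)\approx0.00576$. This confirms the rounded value
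$0.006$ in that paper, although the closed form printed there is about
one percent too large. Those formulas omit a diagonal term of the
preconditioner. With this term restored, the same proof gives
$C\approx0.00673$.

\bigskip\noindent
{\bf Keywords:} hierarchical SSOR, nested factorization, condition
number, Fourier analysis

\medskip\noindent
{\bf AMS classification:} 65F08, 65F10, 65F15

\section{Introduction}
When a symmetric positive definite system with matrix $A$ is solved by
conjugate gradients with a preconditioner $B$, the standard bound on
the number of iterations is governed by $\cond(B^{-1}A)$, the ratio of
the extreme eigenvalues of $B^{-1}A$. For periodic problems with
constant coefficients, these eigenvalues can often be written as
explicit functions of the frequency. Chan and Elman \cite{ce} treated
the classical preconditioners in this way, and Donato and Chan
\cite{dc} did so for incomplete factorizations in three dimensions.

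HSSOR applies the SSOR construction to lines, then to planes, and then
to the whole grid. It derives from the nested factorization of
Appleyard and Cheshire \cite{ac}, and it appears in \cite{rnf} under
the name RNF(0,0). A modified nested factorization is studied by
Fourier methods in \cite{mnf}. For HSSOR on the isotropic periodic
problem, the main theorem of Kumar \cite[Theorem~1]{kumar} states that,
as the mesh size $h$ tends to zero,
\begin{equation}\label{E:printed}
 \cond(B^{-1}A)\approx Kh^{-2},\qquad
 K=\frac{25(5+5\pi^2+\pi^4)}
        {144\bigl(3\pi^2(5+5\pi^2+\pi^4)+4\pi^2\bigr)}\approx0.006 .
\end{equation}
The argument given there is the only earlier one known to us. It
locates the extreme eigenvalues of six matrices ($A$, the line and
plane factors, $B$, $B-A$ and $B^{-1}A$), and then expands nested
fractions in $h$ at both ends of the spectrum.

In this paper, both stages are replaced by one observation: the map
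$x\mapsto x+1/x$ does not increase distances on $[1,\infty)$. As a
result, we need the extreme eigenvalues of $A$ only, and no nested
fraction is expanded. We also obtain the error term $O(1)$. The
Fourier setting comes from \cite{ce}. The recursion for the
eigenvalues of $B$, and the idea of comparing them additively with
those of $A$, come from \cite{kumar}. Everything that we use is proved
below.

The statement \eqref{E:printed} needs two corrections. First, the
preconditioner defined in \cite[Section~2]{kumar} and the one analyzed
in \cite[Section~3]{kumar} differ by a term $I/6$ in the line factor.
Our theorem covers both. Second, $K$ is not the limit of
$h^2\cond(B^{-1}A)$ for either of them, so \eqref{E:printed} is false
if it is read as an asymptotic equality. We find the true limits. They
show that, for the preconditioner analyzed in \cite{kumar},
\eqref{E:printed} holds to within one percent for all small $h$.

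Section~2 defines the matrices. Section~3 contains the proof and the
comparison with \eqref{E:printed}, and Section~4 sums up.

\section{Model problem and the preconditioner}
Consider Poisson's equation on the unit cube with periodic boundary
conditions, and let $h=1/(n+1)$ with $n\ge1$. Grid functions $u$ are
indexed by $k\in(\mathbb Z/(n+1)\mathbb Z)^3$. For $j=1,2,3$, put
$(L_ju)_k=-u_{k-e_j}$, where $e_j$ is the $j$th unit vector. The
seven-point difference matrix, scaled by $h^2$, is
\[
 A=6I+\sum_{j=1}^3\,(L_j+L_j^T).
\]
For a fixed number $d\ge6$, define the line factor $T$, the plane
factor $P$ and the preconditioner $B$ by
\begin{equation}\label{E:B}
\begin{aligned}
 T&=dI+L_1+L_1^T,\\
 P&=(T+L_2)(I+T^{-1}L_2^T),\\
 B&=(P+L_3)(I+P^{-1}L_3^T).
\end{aligned}
\end{equation}
Two values of $d$ are of interest. The definition of HSSOR takes
$T=(6I+L_1)(I+\frac16L_1^T)$, which is the case $d=37/6$ because
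$L_1L_1^T=I$. The derivation of \eqref{E:printed} takes the
eigenvalues of $T$ to be $6-2\cos\theta_1$, which is the case $d=6$.

\section{Fourier analysis of HSSOR}
The Fourier modes $u_k=e^{\mathrm{i}k\cdot\theta}$, where
$\theta_j=2\pi hs_j$ and $s_j\in\{0,\dots,n\}$, form an orthogonal
basis. The matrix $A$ is singular, so some modes must be discarded. As
in \cite{kumar}, we retain those with $1\le s_1,s_2,s_3\le n$, and
$\cond(B^{-1}A)$ denotes the condition number on their
span.\footnote{The circulants in \cite{kumar} are written with order
$n$, but the frequencies $2\pi s/(n+1)$ used there belong to order
$n+1$. Working with order $n$ throughout would replace $h$ by $1/n$,
which does not affect the leading term.}

On a Fourier mode, $L_j$ and $L_j^T$ act as multiplication by
$-e^{-\mathrm{i}\theta_j}$ and $-e^{\mathrm{i}\theta_j}$. Write
$c_j=2\cos\theta_j$ and $f(x)=x+1/x$. Since
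\[
 (x-e^{-\mathrm{i}\theta_j})(1-e^{\mathrm{i}\theta_j}/x)=f(x)-c_j,
\]
the eigenvalues of $A$, $T$, $P$ and $B$ on this mode are,
respectively,
\begin{equation}\label{E:symbols}
 a=6-c_1-c_2-c_3,\qquad t=d-c_1,\qquad p=f(t)-c_2,\qquad b=f(p)-c_3 .
\end{equation}
We regard these as functions of $c\in[-2,2]^3$. From $d\ge6$ and
$f(x)>x$ for $x>0$, we get
\begin{equation}\label{E:positive}
 t\ge4,\qquad p>2,\qquad b>a\ge0 .
\end{equation}
Hence $T$, $P$ and $B$ are invertible. On the retained modes $a>0$, so
on their span $B^{-1}A$ is symmetric positive definite, with
eigenvalues $a/b$.

Let $b_0=b(2,2,2)$ and $b_\pi=b(-2,-2,-2)$ be the values of $b$ at
$\theta=(0,0,0)$ and $\theta=(\pi,\pi,\pi)$. They do not depend on
$h$, and \eqref{E:positive} gives $b_0>0$ and $b_\pi>12$. The next
lemma compares every eigenvalue of $B$ with these two numbers.

\begin{lemma}\label{L:lip}
For all $c\in[-2,2]^3$,
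\[
 |b-b_0|\le a\qquad\text{and}\qquad|b-b_\pi|\le12-a .
\]
\end{lemma}
\begin{proof}
We have $|f'|\le1$ on $[1,\infty)$, and $t$ and $p$ lie in this
interval. Using this twice in \eqref{E:symbols} gives, for
$c,c'\in[-2,2]^3$,
\[
 |b(c)-b(c')|\le|c_1-c_1'|+|c_2-c_2'|+|c_3-c_3'| .
\]
The right side equals $a(c)$ when $c'=(2,2,2)$, and $12-a(c)$ when
$c'=(-2,-2,-2)$.
\end{proof}

The condition number estimate now follows on dividing by $a$.

\begin{theorem}\label{T:main}
Fix $d\ge6$, and let $A$ and $B$ be the periodic matrices of
Section~2. On the span of the retained modes, as $h\to0$,
\[
 \cond(B^{-1}A)=Ch^{-2}+O(1),\qquad C=\frac{b_0}{\pi^2b_\pi}.
\]
In particular,
\begin{align*}
 C&=\frac{450}{7921\,\pi^2}\approx0.00576
   &&\text{for } d=6,\\
 C&=\Bigl(\frac{16247}{63061\,\pi}\Bigr)^2\approx0.00673
   &&\text{for } d=37/6 .
\end{align*}
\end{theorem}
\begin{proof}
Take all maxima and minima over the retained modes, so that
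$\cond(B^{-1}A)=\max(b/a)/\min(b/a)$. We have
$a=4\sum_j\sin^2(\theta_j/2)$, and one of the retained angles is
within $\pi h$ of $\pi$. Thus $\min a=12\sin^2\pi h$ and
$\max a=12-O(h^2)$.

The first inequality of Lemma~\ref{L:lip} says that
$|b/a-b_0/a|\le1$. Therefore
\begin{equation}\label{E:max}
 \max\frac ba=\frac{b_0}{12\sin^2\pi h}+O(1)
             =\frac{b_0}{12\pi^2h^2}+O(1).
\end{equation}
The second inequality, together with $b_\pi>12\ge a$, gives
$b/a\ge1+(b_\pi-12)/a\ge b_\pi/12$ on every retained mode. It also
gives $b=b_\pi+O(h^2)$ on a mode where $a$ is largest. Therefore
\begin{equation}\label{E:min}
 \min\frac ba=\frac{b_\pi}{12}+O(h^2).
\end{equation}
Dividing \eqref{E:max} by \eqref{E:min} proves the general formula.
The two values of $C$ are read off from \eqref{E:symbols}, using
$f(x)\pm2=(x\pm1)^2/x$:
\[
\begin{array}[b]{ccccl}
\toprule
 d & c_1=c_2=c_3 & t & p & \multicolumn{1}{c}{b}\\
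\midrule
 6    & \phantom{-}2 & 4    & 9/4      & b_0=25/36\\
 6    & -2           & 8    & 81/8     & b_\pi=7921/648\\
 37/6 & \phantom{-}2 & 25/6 & 361/150  & b_0=211^2/(150\cdot361)\\
 37/6 & -2           & 49/6 & 3025/294 & b_\pi=3319^2/(294\cdot3025)\\
\bottomrule
\end{array}
\qedhere
\]
\end{proof}

\begin{remark}[The printed constant]
Put $Q=5+5\pi^2+\pi^4$. The constant in \eqref{E:printed} satisfies
$\pi^2K=25/(432+576/Q)$. Since $Q>150$,
\[
 \frac{450}{7921}<0.057<\pi^2K<0.058
 <\Bigl(\frac{16247}{63061}\Bigr)^2 ,
\]
so $K$ equals neither limit. Numerically, $K\approx0.005812$, and
$K/C\approx1.0098$ for $d=6$. The extra powers of $\pi$ enter
\cite{kumar} through the approximation $\cos\theta\approx1-\theta^2/2$
at $\theta=(1-h)\pi$, where it is not valid. For example, it leads
there to $\lambda_{\max}(A)\approx3\pi^2$, whereas
$\lambda_{\max}(A)\le12$.
\end{remark}

\begin{remark}[The choice of modes]
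If only the constant mode is discarded, then $\min a=4\sin^2\pi h$.
The same proof then gives $\cond(B^{-1}A)=3Ch^{-2}+O(1)$.
\end{remark}

\section{Conclusion}
For the isotropic periodic problem on the modes retained in
\cite{kumar}, the condition number of HSSOR is determined, up to a
bounded error, by the two numbers $b_0$ and $b_\pi$. One Lipschitz
inequality proves this. It yields the $h^{-2}$ estimate with its exact
constant, both for the preconditioner defined in \cite{kumar} and for
the variant analyzed there.

\begin{thebibliography}{9}
\bibitem{ac} Appleyard, J. R., Cheshire, I. M.: Nested factorization.
SPE 12264, Seventh SPE Symposium on Reservoir Simulation, San
Francisco (1983)

\bibitem{ce} Chan, T. F., Elman, H. C.: Fourier analysis of iterative
methods for elliptic problems. SIAM Review \textbf{31}(1), 20--49
(1989)

\bibitem{dc} Donato, J. M., Chan, T. F.: Fourier analysis of
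incomplete factorization preconditioners for three-dimensional
anisotropic problems. SIAM J. Sci. Stat. Comput. \textbf{13}(1),
319--338 (1992)

\bibitem{kumar} Kumar, P.: Analysis of hierarchical SSOR for three
dimensional isotropic model problem. arXiv:1207.1974 (2012)

\bibitem{rnf} Kumar, P., Grigori, L., Nataf, F., Niu, Q.: Combinative
preconditioning based on relaxed nested factorization and tangential
filtering preconditioner. INRIA report RR-6955

\bibitem{mnf} Kumar, P., Grigori, L., Niu, Q., Nataf, F.: Fourier
analysis of modified nested factorization preconditioner for
three-dimensional isotropic problems. HAL inria-00448291
\end{thebibliography}

\end{document}
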